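# Joint State Sensing and Communication: Optimal Tradeoff for Arbitrarily Varying States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a message and estimates the channel states from strictly causal generalized feedback, its echo. The state distribution may change arbitrarily within a finite family from one symbol to the next. For finite alphabets, we find the capacity-distortion tradeoff in single-letter form. It is the formula of Kobayashi, Caire and Kramer with one state distribution for the rate and another for the distortion, minimized over the pairs that the echo cannot tell apart. This holds for codes with common randomness. It also holds for deterministic codes if the receiver knows the state, or whenever they achieve some positive rate. We then consider a jammer that has a cost budget and does not observe the transmission. If the echo statistics determine the forward channel, however noisy the echo is, deterministic codes achieve every positive rate and distortion that common randomness achieves against a larger budget. In particular, they achieve the random-code capacity. A binary and a Gaussian example show what coding gains from the echo.

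## I. Introduction

A transmitter that uses its data signal as a radar probe must balance its rate against the quality of its estimates. Kobayashi, Caire and Kramer [1] found the optimal balance for i.i.d. states with a known distribution; see also [2]. In that case sensing acts as an input cost, and the encoder may ignore the echo. However, a radar rarely knows the statistics of its scene. They change over time, and a jammer may control them.

For states with memory, the general results we know of are multi-letter expressions and bounds [3], [4]. For an unknown but fixed state, adapting to the echo is known to help [5]. Jamming is studied in [6], where the encoder observes the state and the receiver estimates it.

The standard model for unpredictable states is the arbitrarily varying channel (AVC) [7]. On an AVC, a jammer that imitates the transmitter can reduce the capacity of deterministic codes to zero [8], [9]. Known remedies include noiseless feedback [10] and correlated sources [11]. With causal state information and a state constraint, deterministic codes are known to achieve the random-code capacity under a nonsymmetrizability assumption [12].

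This paper drops the i.i.d. assumption of [1]. For finite alphabets, our contributions are as follows.

1. We find the single-letter tradeoff for unconstrained, arbitrarily varying states (Theorem 1). With common randomness, it holds even if the states have memory and react to past transmissions. For sequences fixed in advance, deterministic codes achieve either the same tradeoff or no positive rate.
2. We show that sensing replaces common randomness against a cost-limited jammer that fixes its sequence in advance, provided the echo statistics determine the forward channel (Theorem 2). The price is an arbitrarily small slack in the budget. The transmitter senses its imitators and names them to the receiver, while they cannot name it in return.
3. We reduce the formula to a one-parameter family of convex programs. We also show that adapting to the echo can increase the rate by an arbitrarily large factor.

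Several tools are borrowed. The adaptation in Theorem 1 follows Perchet's method for games with partial monitoring [13], which uses calibrated forecasts [14]. Lomnitz and Feder [15] earlier adapted the input distribution of an AVC using noiseless feedback. Lemma 2 is Ahlswede's elimination technique [8], and Lemma 3 is in the spirit of list decoding for AVCs [16].

Section II gives the model and Section III the tradeoff. Section IV treats cost-limited jammers, Section V computation, and Section VI examples.

## II. System Model

All alphabets are finite, except in Section VI-B. At time $i$, a parameter $\theta_i\in\Theta$ selects the distribution of the state $S_i$. The input is $X_i$, the receiver observes $Y_i$, and the transmitter observes the echo $Z_i$. Given $X_i=x$, $\theta_i=\theta$ and the past, the triple $(S_i,Y_i,Z_i)$ has pmf
$$W_\theta(s,y,z|x)=P_{S|\Theta}(s|\theta)\,P_{YZ|XS}(y,z|x,s).$$
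We say that the receiver knows the state if $S$ is a component of $Y$. The model of [1] is this case with $|\Theta|=1$. The choice $S_i=\theta_i$ gives an individual state sequence.

A deterministic code of length $n$ has

1. a message $M$, uniform on a set $\mathcal M$;
2. an encoder $x_i=\phi_i(m,z^{i-1})$;
3. a decoder $\hat m(y^n)$;
4. a state estimator $\hat s^n(m,z^n)$.

In a code with *common randomness*, these maps also depend on a random variable $\Omega$ independent of $M$. The distortion function $d(s,\hat s)$ takes values in $[0,d_{\max}]$.

A pair $(R,D)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code with $|\mathcal M|\ge 2^{n(R-\epsilon)}$ satisfies
$$\Pr(\hat M\ne M)\le\epsilon,\qquad \frac1n\sum_{i=1}^n\mathbb E\,d(S_i,\hat S_i)\le D+\epsilon \tag{1}$$
for every fixed $\theta^n$.

We also consider *reactive* states. Here $\theta_i$ may be any randomized function of $M$ and of all parameters, inputs, states, outputs and echoes before time $i$. This includes every Markov state process whose initial pmf and transition rows lie in the convex hull of the pmfs $P_{S|\Theta}(\cdot|\theta)$.

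For a pmf $Q$ on $\Theta$, let $W_Q=\sum_\theta Q(\theta)W_\theta$. Define the *echo law* and the *sensing cost*
$$\mu(Q)=\big(W_Q(z|x)\big)_{x,z},\qquad c_Q(x)=\sum_z\min_{\hat s}\sum_s W_Q(s,z|x)\,d(s,\hat s).$$
We identify $\theta$ with its point mass and write $[Q]=\{Q':\mu(Q')=\mu(Q)\}$. Let $I(P,Q)$ and $d(P,K,Q)$ denote $I(X;Y)$ and $\mathbb E\,d(S,\hat S)$ under the pmf $P(x)W_Q(s,y,z|x)K(\hat s|x,z)$.

**Definition 1.** The echo is *informative* if $\mu(Q)=\mu(Q')$ implies $W_Q(y|x)=W_{Q'}(y|x)$ for all $x,y$.

For example, the echo is informative if $Z$ is obtained by passing $Y$, or $S$, through any channel with linearly independent rows.

## III. Capacity-Distortion Tradeoff

Define
$$C(D)=\inf_{Q_1,Q_2:\ \mu(Q_1)=\mu(Q_2)}\ \ \max_{P:\ \sum_xP(x)c_{Q_2}(x)\le D} I(P,Q_1), \tag{2}$$
where a maximum over the empty set is $-\infty$.

**Theorem 1.** *Let the alphabets be finite and let $R>0$.*

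*a) With common randomness, $(R,D)$ is achievable if and only if $R\le C(D)$. This remains true if (1) is required for all reactive states.*

*b) For sequences $\theta^n$ fixed in advance, the same characterization holds for deterministic codes in each of these cases: the receiver knows the state; the echo is informative; or deterministic codes achieve some positive rate when distortion is ignored.*

If the echo law determines the distribution of $S$, then (2) is the worst i.i.d. tradeoff over the mixtures $Q$. Otherwise it can be smaller, as Section VI-A shows.

We need two lemmas. The first uses Sion's theorem [17]: max and inf may be exchanged for a continuous concave-convex function on a product of convex sets, if the maximization is over a compact set.

**Lemma 1.** *We have $R\le C(D)$ if and only if for every $Q$ there is a pair $(P,K)$ with*
$$I(P,Q')\ge R,\qquad d(P,K,Q')\le D\qquad\text{for all }Q'\in[Q]. \tag{3}$$

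*Proof.* We have $\min_Kd(P,K,Q_2)=\sum_xP(x)c_{Q_2}(x)$, so (3) implies $R\le C(D)$.

For the other direction, fix $Q$ and consider
$$\Phi=I(P,Q_1)-R+\sum_\theta\sigma(\theta)\big(D-d(P,K,\theta)\big),$$
where $Q_1\in[Q]$ and $\sigma$ lies in the convex cone $\{\lambda Q_2:\lambda\ge0,\ Q_2\in[Q]\}$. The function $\Phi$ is convex in $(Q_1,\sigma)$. It is concave in the array $P(x)K(\hat s|x,z)$, which ranges over a compact convex set.

If $R\le C(D)$, then for each $(Q_1,\sigma)$ some array gives $\Phi\ge0$. By Sion's theorem, one array does so for all $(Q_1,\sigma)$. Taking $\sigma=0$ gives the first inequality in (3). Taking $\sigma=\lambda Q'$ with $\lambda\to\infty$ gives the second. ∎

**Lemma 2.** *Let $J\ge n^2$, and let $f_j(\omega,\theta^n)$, $j\in[1:J]$, take values in a fixed bounded subset of $\mathbb R^2$. For every $\epsilon>0$ and large $n$, there are $\omega_1,\dots,\omega_J$ such that, in both coordinates and for all $\theta^n$,*
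$$\frac1J\sum_jf_j(\omega_j,\theta^n)\le\frac1J\sum_j\mathbb Ef_j(\Omega,\theta^n)+\epsilon .$$

*Proof.* Draw the $\omega_j$ as independent copies of $\Omega$. By Hoeffding's inequality, each of the $2|\Theta|^n$ inequalities fails with probability at most $e^{-cn^2}$, for a constant $c>0$. ∎

### A. Converse

Take a code with common randomness that satisfies (1), and fix $Q$. For $Q'\in[Q]$, draw $\theta^n$ i.i.d. from $Q'$. Then (1) still holds. Given $(\Omega,M)$, the pmf of $(S^n,Y^n,Z^n)$ is
$$\prod_iW_{Q'}\big(s_i,y_i,z_i\,\big|\,x_i(z^{i-1})\big). \tag{4}$$
Hence the law of $(\Omega,M,X^n,Z^n,\hat S^n)$ is the same for all $Q'\in[Q]$.

Let $\tau$ be an independent uniform time index. Let $P$ be the pmf of $X_\tau$, and let $K$ be the pmf of $\hat S_\tau$ given $(X_\tau,Z_\tau)$. Neither depends on $Q'$.

By (4), the pmf of $S_i$ given $(\Omega,M,Z^n)$ is $W_{Q'}(s|X_i,Z_i)$. The expected distortion therefore equals $d(P,K,Q')$, and this is at most $D+\epsilon$. Moreover,
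$$\begin{aligned}(1-\epsilon)\log|\mathcal M|-1&\overset{(a)}\le I(M;Y^n|\Omega)\\&\le\sum_i\big[H(Y_i)-H(Y_i|X_i,M,\Omega,Y^{i-1})\big]\\&\overset{(b)}=\sum_iI(X_i;Y_i)\overset{(c)}\le nI(P,Q'),\end{aligned} \tag{5}$$
where (a) is Fano's inequality, (b) uses (4), and (c) uses concavity in $P$.

Let $n\to\infty$ and $\epsilon\to0$. Any limit point of $(P,K)$ satisfies (3), so $R\le C(D)$ by Lemma 1.

### B. Achievability

Let $0<R\le C(D)$ and fix a small $\epsilon>0$. The encoder repeatedly forecasts the echo law and uses the pair $(P,K)$ suited to its forecast. A single forecast may be wrong. We only need the forecasts to be right on average over the times at which each is used. All estimates below are uniform over reactive states.

*a) Forecasts:* Let $\mathcal E$ be the compact convex set of echo laws, with the Euclidean norm. For each $\mu\in\mathcal E$, take the pair from Lemma 1 and perturb $P$ to have full support, so that
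$$I(P,Q')>R-\epsilon,\qquad d(P,K,Q')<D+\epsilon \tag{6}$$
whenever $\mu(Q')=\mu$. The $Q'$ that violate (6) form a compact set. Thus (6) holds whenever $\mu(Q')$ lies in some neighborhood of $\mu$.

By the Lebesgue number lemma, there is a $\delta>0$ such that every point of $\mathcal E$ has a pair satisfying (6) for all $\mu(Q')$ within distance $\delta$ of that point. Put $\eta=\delta\epsilon^2$. Let $\{\mu_a:a\in\mathcal A\}$ be a finite $\eta$-net of $\mathcal E$, and let $(P_a,K_a)$ be the pair of $\mu_a$.

There is a finite set $\Pi$ of pmfs on $\mathcal A$ with the following property. For any vectors $g_a$ of norm at most one, some $\pi\in\Pi$ satisfies
$$\sum_a\pi(a)\langle g_a,\mu-\mu_a\rangle\le2\eta\qquad\text{for all }\mu\in\mathcal E. \tag{7}$$
Indeed, for each $\mu$ a point mass makes the sum at most $\eta$. By the minimax theorem, one pmf does so for all $\mu$. We round it to a fine fixed grid $\Pi$.

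*b) Codebook generation:* Let $k=\lfloor\sqrt{(1-\epsilon)n}\rfloor$, $N=k^2$ and $R_1=(1-\epsilon)(R-\epsilon)-\epsilon$. Use $\lfloor2^{N(R_1-\epsilon)}\rfloor$ messages. For all $i\le N$, $\pi\in\Pi$, $a\in\mathcal A$ and $m$, independently draw $A_i(\pi)\sim\pi$ and $X_i(m,a)\sim P_a$.

*c) Encoding:* Split the first $N$ times into $k$ blocks of length $k$. In block $t$, the encoder uses a pmf $\pi_t\in\Pi$, sets $A_i=A_i(\pi_t)$, and sends $X_i=X_i(M,A_i)$. From the echoes it forms
$$\hat\mu_i(x,z)=\frac{\mathbb 1\{X_i=x,Z_i=z\}}{P_{A_i}(x)},\qquad v_a(t)=\sum_{i\le tk}\mathbb 1\{A_i=a\}(\hat\mu_i-\mu_a).$$
With $\psi(v)=(\|v\|^2+k^3)^{1/2}$, it chooses $\pi_t$ by (7) for $g_a=\nabla\psi(v_a(t-1))$.

The last $n-N\ge\epsilon n$ symbols carry the $O(\sqrt n)$ bits that describe $\pi_1,\dots,\pi_k$. They use an independent codebook with i.i.d. uniform letters.

*d) Decoding:* Let $I_0=\min_QI(P_{\rm unif},Q)$. It is positive, because by (3) every $W_Q(y|x)$ depends on $x$. The decoder first finds the unique description whose codeword has empirical mutual information above $I_0/2$ with the last outputs. This gives it $A^N$. It then finds the unique $m$ for which the empirical value of $I(X;Y|A)$, computed from $(A_i,X_i(m,A_i),Y_i)_{i\le N}$, exceeds $R_1$.

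*e) Estimation:* For $i\le N$, the transmitter uses $\Omega$ to draw $\hat S_i\sim K_{A_i}(\cdot|X_i,Z_i)$. The other estimates are arbitrary.

*f) Analysis of the forecasts:* Given the message, the past and $\theta_i$, we have $A_i\sim\pi_t$. Given $A_i$ as well, we have $X_i\sim P_{A_i}$, so $\hat\mu_i$ has mean $\mu(\theta_i)$.

The Hessian of $\psi$ has norm at most $k^{-3/2}$, and each $v_a$ changes by $O(k)$ in a block. By Taylor's theorem and (7), the expectation of $\sum_a\psi(v_a)$ grows by at most $2\eta k+O(k^{1/2})$ per block. It starts at $|\mathcal A|k^{3/2}$. Hence
$$\mathbb E\sum_a\|v_a(k)\|\le2\eta N+o(N). \tag{8}$$

Let $\alpha_a$ be the fraction of times $i\le N$ with $A_i=a$. Let $Q_a$ be the type of the $\theta_i$ at those times. The joint type of $(A^N,X^N,Y^N,Z^N)$ differs from
$$\alpha_aP_a(x)W_{Q_a}(y,z|x) \tag{9}$$
by an average of bounded martingale differences, which is $O(N^{-1/2})$ in $L^2$. With (8), this gives
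$$\mathbb E\sum_a\alpha_a\|\mu(Q_a)-\mu_a\|\le2\eta+o(1).$$
Let $\xi$ be the sum of the $\alpha_a$ with $\|\mu(Q_a)-\mu_a\|>\delta$. Then
$$\mathbb E\xi\le2\epsilon^2+o(1),\qquad \Pr(\xi>\epsilon)\le2\epsilon+o(1).$$

*g) Analysis of distortion and error:* By linearity in $Q$ and (6), the distortion over the first $N$ times is
$$\mathbb E\sum_a\alpha_ad(P_a,K_a,Q_a)\le D+\epsilon+d_{\max}\mathbb E\xi .$$
The remaining times add $O(\epsilon)$.

By (9) and uniform continuity, the empirical information of the sent message is within $o(1)$, in probability, of
$$\sum_a\alpha_aI(P_a,Q_a)\ge(1-\xi)(R-\epsilon).$$
It thus exceeds $R_1$ with probability at least $1-2\epsilon-o(1)$.

The codebook entries of any other message are independent of $(A^N,Y^N)$. By the method of types, such a message passes the test with probability at most $(N+1)^{|\mathcal A||\mathcal X||\mathcal Y|}2^{-NR_1}$. The union bound over messages tends to zero. The same argument with the single input pmf $P_{\rm unif}$ shows that the description is decoded with vanishing error. Since $\epsilon$ is arbitrary, part a) follows.

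*h) Deterministic codes:* Suppose that some positive rate is achievable deterministically. Take such a code of length $\lceil\sqrt n\rceil$, with $J\ge n^2$ messages, as a prefix. Apply Lemma 2 to the error probability and distortion of the code above. To send the message $(j,m)$, send $j$ in the prefix and then send $m$ with $\Omega=\omega_j$. This deterministic code achieves $(R,D)$.

Suppose next that the receiver knows the state. By [9, Thm. 1], a positive rate is achievable without feedback unless there are pmfs $Q_x$ with
$$W_{Q_{x'}}(y|x)=W_{Q_x}(y|x')\qquad\text{for all }x,x',y.$$
Since $S$ is part of $Y$, such pmfs all induce the same distribution of $S$, and hence the same channel. That channel does not depend on $x$, which contradicts $I_0>0$.

The case of an informative echo is Theorem 2 below with $\ell\equiv0$, $\Lambda=0$ and $\Lambda'=1$. ∎

## IV. Sensing Against a Cost-Limited Jammer

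Let $\ell(\theta)\ge0$ be a cost, and put $\ell(Q)=\sum_\theta Q(\theta)\ell(\theta)$. Under a *budget* $\Lambda\ge\min_\theta\ell(\theta)$, we require (1) only for the fixed sequences with $\sum_i\ell(\theta_i)\le n\Lambda$.

A prefix no longer works in general, because the jammer can afford any sequence on a short interval. Without an echo, the capacity of deterministic codes can be zero, or strictly between zero and the random-code capacity [9].

**Theorem 2.** *Let the alphabets be finite, the echo informative, and $R>0$. If $(R,D)$ is achievable with common randomness under some budget $\Lambda'>\Lambda$, then it is achievable with deterministic codes under the budget $\Lambda$.*

**Corollary 1.** *For finite alphabets, an informative echo and $\Lambda>\min_\theta\ell(\theta)$, the capacity of deterministic codes under the budget $\Lambda$ is*
$$\max_P\min_{Q:\ \ell(Q)\le\Lambda}I(P,Q). \tag{10}$$

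*Proof of Corollary 1.* By Sion's theorem, (10) equals the corresponding min-max. It is convex, and so continuous, in $\Lambda>\min\ell$. The code of Section III-B with a single input pmf achieves (10) with common randomness, so Theorem 2 gives achievability. For the converse, an i.i.d. sequence with $\ell(Q)<\Lambda$ meets the budget with probability tending to one, and (5) applies. ∎

The corollary covers noisy output feedback and noisy delayed state information. It also covers causal state information: take the maps $\mathcal S\to\mathcal X$ as inputs and let $Z=S$. This removes the nonsymmetrizability assumption from the capacity result of [12] for constrained states and unconstrained inputs.

To prove Theorem 2, we convey a *key* $j$, uniform on $[1:J]$ with $J=n^2$, by weak signatures spread over the whole block.

### A. Signatures

Fix a small $\epsilon>0$ and $\Lambda_1\in(\Lambda,\Lambda')$. If $\ell(Q)\le\Lambda_1$, then $W_Q(y|x)$ must depend on $x$. Otherwise an i.i.d. jammer would prevent every positive rate under the budget $\Lambda'$. By compactness,
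$$\Delta=\min_{\ell(Q)\le\Lambda_1}\max_{x,y}\big|W_Q(y|x)-\bar W_Q(y)\big|>0,$$
where $\bar W_Q(y)=|\mathcal X|^{-1}\sum_xW_Q(y|x)$.

Choose an integer $B$ with $(1-1/B)\Lambda_1>\Lambda$. Choose $\beta\in(0,\epsilon)$ with $(1-3\beta)\Lambda'>\Lambda$. Put $\gamma=\beta\Delta/(4|\mathcal X|)$.

Divide time into $B$ segments of length $\nu=\lfloor n/B\rfloor$, leaving the remainder idle. Call a segment *clear* if its average cost is at most $\Lambda_1$. For large $n$, every sequence within the budget has at least two clear segments.

Each time is independently marked as one of three kinds of slot.

- With probability $\beta$ it is a *signature slot*. The transmitter sends the corresponding letter of a word $u\in\mathcal X^\nu$ chosen for the segment.
- With probability $\beta$ it is a *probe slot*. The transmitter sends a fresh uniform letter.
- Otherwise it is a *data slot*.

The first $n'=\lfloor(1-3\beta)n\rfloor$ data slots carry the *base code*. This is a code with common randomness and rate at least $R-\epsilon$ that satisfies (1) under the budget $\Lambda'$. It sees only the echoes of its own slots. Any further data slots carry a fixed letter.

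Let $\Omega$ consist of the marks, the probe letters and the randomness of the base code. For now, $\Omega$ is independent of the key.

For a word $u'$, indexed by the times in segment $b$, the receiver computes
$$\Gamma_b(u')(x,y)=\frac1\nu\sum_{i\in\text{segment }b}\Big(\mathbb 1\{u'_i=x\}-\frac1{|\mathcal X|}\Big)\mathbb 1\{Y_i=y\}. \tag{11}$$
This does not require knowledge of $\Omega$. In this section, $\|\cdot\|$ is the maximum norm.

Fix $\theta^n$, and suppose that $u$ is used in segment $b$ regardless of the past. Let $p_b(u,u')$ be the probability of the event
$$\{\|\Gamma_b(u')\|\ge\gamma\}\ \cup\ \{b\text{ is clear and }\|\Gamma_b(u)\|<3\gamma\}. \tag{12}$$
The base code ignores the signature slots, so $p_b(u,u')$ does not depend on the words used in other segments.

Given an integer $t$, a *label* is a pair $\rho=(j,T)$ with $j\in[1:J]$, $T\subseteq[1:J]$ and $|T|\le2t$. We call $j$ its *owner*. For fixed $t$, the set $\mathcal L$ of labels has size polynomial in $n$.

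**Lemma 3.** *There are constants $\kappa>0$ and $t$ such that, for large $n$, one can choose words $u(\rho)$, $\rho\in\mathcal L$, with the following property. For every $\theta^n$ there is a set $F\subset\mathcal L$ with $|F|<2t$ and*
$$p_b\big(u(\rho),u(\rho')\big)\le e^{-\kappa n}$$
*for all $b$ and all distinct $\rho,\rho'\notin F$.*

*Proof.* Let $U,U'$ be independent uniform words, and let $U$ be used in segment $b$. The terms of $\Gamma_b(U')$ have conditional mean zero given the past. Those of $\Gamma_b(U)$ have conditional mean
$$\frac\beta{|\mathcal X|}\big(W_{\theta_i}(y|x)-\bar W_{\theta_i}(y)\big),$$
because $Y_i$ depends on $U_i$ only in a signature slot. In a clear segment, the average of these means has norm at least $4\gamma$.

Azuma's inequality gives $\mathbb E\,p_b(U,U')\le e^{-2\kappa n}$ for large $n$, where $\kappa>0$ depends only on $\gamma$ and $B$. Choose $t$ with $\kappa t>\ln|\Theta|$.

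Draw all words independently and uniformly. Call a pair of labels *bad* for $\theta^n$ if the claimed bound fails for some $b$ and some order of the pair. By Markov's inequality, this has probability at most $2Be^{-\kappa n}$. Disjoint pairs are bad independently. So the probability that some $\theta^n$ has $t$ disjoint bad pairs is at most
$$|\Theta|^n|\mathcal L|^{2t}(2Be^{-\kappa n})^t\to0 .$$
Fix words for which this does not occur. Let $F$ consist of the labels in a maximal family of disjoint bad pairs. Then $|F|<2t$, and every bad pair meets $F$. ∎

Thus the jammer can forge only boundedly many labels, and it must choose them without knowing the key.

### B. Proof of Theorem 2

*a) Sensing:* The transmitter can estimate the receiver's statistics (11). Extend $\mu$ linearly to $\mathbb R^\Theta$. A vector in its kernel has zero sum, so it is a multiple of a difference of two pmfs. By Definition 1, there is therefore a linear map $L$ with
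$$(L\mu(\theta))(x,y)=W_\theta(y|x).$$

Condition on the key, the message, the randomness of the base code, and all earlier marks and symbols. Let $P_i$ be the resulting pmf of $X_i$. The transmitter can compute $P_i$, and the probe slots ensure $P_i(x)\ge\beta/|\mathcal X|$. Put
$$\hat\mu_i(x,z)=\frac{\mathbb 1\{X_i=x,Z_i=z\}}{P_i(x)},\qquad r_i(y)=\sum_xP_i(x)(L\hat\mu_i)(x,y).$$
Then $r_i(y)$ is bounded and has the same conditional mean as $\mathbb 1\{Y_i=y\}$.

Define $\hat\Gamma_b$ by (11) with $r_i(y)$ in place of $\mathbb 1\{Y_i=y\}$. By Azuma's inequality and a union bound, with probability $1-o(1)$,
$$\|\hat\Gamma_b(u(\rho))-\Gamma_b(u(\rho))\|<\gamma\qquad\text{for all }b,\rho. \tag{13}$$
We say that $\rho$ is *heard* in segment $b$ if $\|\Gamma_b(u(\rho))\|\ge3\gamma$. We say that it is *sensed* if $\|\hat\Gamma_b(u(\rho))\|\ge2\gamma$.

*b) Encoding:* In segment $b$, the transmitter uses the word of the label $\rho_b=(j,T_b)$. Here $T_b$ is the set of owners of all labels sensed in earlier segments. If there are more than $2t$ such owners, it takes $T_b=\emptyset$.

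*c) Decoding:* A label $(j',T')$ heard in segment $b$ is *credible* if $T'$ contains the owner of every label heard in an earlier segment. The receiver finds the last segment with a credible label and declares that label's owner to be the key. Ties are broken arbitrarily.

*d) Analysis of the key error:* Fix $\theta^n$ within the budget, and take $F$ from Lemma 3. The labels in $F$ mention at most $2t(2t+1)$ keys, as owners or as set members. With probability $1-O(n^{-2})$, the key $j$ is not among them. Assume this. Then no $\rho_b$ lies in $F$.

For fixed $\rho,\rho'$, the probability that $\rho_b=\rho$ and that (12) occurs for their words is at most $p_b(u(\rho),u(\rho'))$. This is because, on the event $\rho_b=\rho$, the system behaves in segment $b$ as if $u(\rho)$ had been used regardless of the past. So, except with probability $B|\mathcal L|^2e^{-\kappa n}$:

- $\rho_b$ is heard in every clear segment $b$;
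- $\|\Gamma_b(u(\rho'))\|<\gamma$ for every $b$ and every $\rho'\notin F\cup\{\rho_b\}$.

Assume these two statements and (13). Then every heard label is sensed, and every label sensed in segment $b$ lies in $F\cup\{\rho_b\}$. The limit of $2t$ owners is never exceeded. It follows that $\rho_b$ is credible whenever it is heard.

Let $b_1<b_2$ be clear segments. The label $\rho_{b_2}$ is credible, so the receiver selects a segment $b\ge b_2$. A label with owner $j$ was heard in segment $b_1$. Hence every credible label in segment $b$ has $j$ in its set. No label in $F$ does. The only credible label in segment $b$ is therefore $\rho_b$, and the key is decoded correctly.

*e) Analysis of the data:* With probability $1-o(1)$, there are at least $n'$ data slots. Given the marks, the base code faces a fixed sequence of total cost at most $n\Lambda\le n'\Lambda'$. Its error is thus at most $\epsilon$ and its distortion at most $D+\epsilon$. The other slots add at most $3\beta d_{\max}+o(1)$ to the distortion.

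*f) Removing the randomness:* Given the key $j$ and $\Omega=\omega$, let $f_j(\omega,\theta^n)$ have two coordinates. The first is the probability that the key is misdecoded, the data slots are too few, or the base decoder errs when given $\omega$. The second is the expected distortion.

Choose $\omega_1,\dots,\omega_J$ by Lemma 2. To send $(j,m)$, run the scheme with key $j$ and $\Omega=\omega_j$. The receiver decodes the key, which needs no knowledge of $\Omega$, and then runs the base decoder. This code is deterministic. It has rate $R-O(\epsilon)$, error $O(\epsilon)$ and distortion at most $D+O(\epsilon)$ for every $\theta^n$ within the budget. ∎

Theorem 2 does not cover reactive jammers. We also do not obtain a single-letter formula when a budget and a distortion constraint are imposed together.

## V. Numerical Method for Optimization

Applying Sion's theorem to the Lagrangian of the inner problem in (2) gives
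$$C(D)=\inf_{\lambda\ge0}\{\lambda D+G(\lambda)\},$$
where
$$G(\lambda)=\min_{\mu(Q_1)=\mu(Q_2)}\ \max_P\Big[I(P,Q_1)-\lambda\sum_xP(x)c_{Q_2}(x)\Big]. \tag{14}$$
In particular, $C(D)$ is concave and nondecreasing.

The information $I(P,Q)$ is convex in $Q$. The cost $c_Q(x)$ is concave in $Q$, being a sum of minima of linear functions. The constraint $\mu(Q_1)=\mu(Q_2)$ is linear. Hence (14) minimizes a convex function over a polytope.

Each value of that function is a penalized capacity of the kind computed in [1]. It is obtained by the Blahut-Arimoto iteration [18], which starts from the uniform pmf and repeats
$$P(x)\ \leftarrow\ \text{const}\cdot P(x)\,2^{\,\iota(x)-\lambda c_{Q_2}(x)}.$$
Here $\iota(x)$ is the relative entropy of $W_{Q_1}(y|x)$ with respect to the current output pmf.

## VI. Examples

### A. Binary Channel with Multiplicative State

Take the binary channel of [1], with $Z=SX$, $Y=(SX,S)$ and Hamming distortion. Let $\Pr(S_i=1)$ switch arbitrarily between $q_0$ and $q_1$, where $0<q_0<q_1\le1/2$. Write $h(p)=H_2(\min\{p,1/2\})$, where $H_2$ is the binary entropy.

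**Proposition 1.** *For $D\ge0$ we have $C(D)=q_0h(D/q_0)$. Codes whose inputs do not depend on the echo achieve at most $q_0h(D/q_1)$.*

*Proof.* Let $p=P(0)$, and let $q\in[q_0,q_1]$ be the mean of $S$ under $Q$. As in [1],
$$I(P,Q)=qH_2(p),\qquad c_Q(0)=q,\qquad c_Q(1)=0.$$
The echo law determines $q$, so (2) equals $\min_qq\,h(D/q)$. Since $h$ is concave and $h(0)=0$, the minimum is at $q_0$.

If the inputs ignore the echo, the pmf $P$ in Section III-A is the same under $q_0$ and $q_1$. This forces $R\le q_0H_2(p)$ and $q_1p\le D$. ∎

For $q_0=0.1$, $q_1=0.4$ and $D=0.05$, the two rates are $0.100$ and $0.054$ bits per channel use. As $D\to0$, their ratio tends to $q_1/q_0$, which can be arbitrarily large.

Now add an independent fair bit $V$ to the state and reveal it to the receiver. Let the echo be $Z=VX$ and the distortion be $2S\,\mathbb 1\{\hat V\ne V\}$. The functions $I(P,Q)$ and $c_Q$ are unchanged, so every i.i.d. tradeoff is unchanged. But the echo law no longer depends on $q$, and (2) drops to $q_0h(D/q_1)$. The i.i.d. tradeoffs therefore do not determine $C(D)$, and both distributions in (2) are needed.

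### B. Real Gaussian Channel with a Jammer

Consider
$$Y_i=X_i+\theta_i+N_i,\qquad Z_i=\theta_i+N_i',$$
with $\|X^n\|^2\le nP_{\rm t}$ and a fixed sequence satisfying $\|\theta^n\|^2\le n\Lambda$. Norms are Euclidean. The pairs $(N_i,N_i')$ are i.i.d. zero-mean Gaussian, $N_i$ has unit variance, and $N_i'$ has any finite variance. This includes noisy output feedback, since the transmitter can subtract $X_i$.

Without an echo, the capacity with common randomness is [19]
$$\tfrac12\log\Big(1+\frac{P_{\rm t}}{1+\Lambda}\Big), \tag{15}$$
while that of deterministic codes is zero for $P_{\rm t}\le\Lambda$ [20]. A related model with noiseless feedback is studied in [21].

**Proposition 2.** *With the echo, the capacity of deterministic codes equals (15) for all $P_{\rm t},\Lambda>0$.*

*Proof.* For the converse, let $\theta^n$ be i.i.d. Gaussian with variance just below $\Lambda$, and argue as in (5).

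For achievability, send a key $j\in[1:n^2]$ in two segments of length $\nu=\lceil\sqrt n\rceil$. Use the labels of Section IV with $t>128\Lambda/\epsilon$. Give them unit vectors $u(\rho)\in\mathbb R^\nu$ whose pairwise inner products are uniformly $o(1)$. Normalized random sign vectors have this property with high probability. In segment $b$, send $a\,u(\rho_b)$ with $a=\sqrt{\epsilon n}$.

Write $\boldsymbol\theta_b,\mathbf y_b,\mathbf z_b$ for the vectors in segment $b$. Let $F$ contain the labels with $|\langle\boldsymbol\theta_b,u(\rho)\rangle|\ge a/8$ for some $b$. If one segment had $t$ such labels, a signed sum of their vectors would have squared norm at most $2t$. The Cauchy-Schwarz inequality would then give $(ta/8)^2\le2tn\Lambda$, contrary to the choice of $t$. So $|F|<2t$.

Call $\rho$ heard if $\langle\mathbf y_b,u(\rho)\rangle\ge a/2$, and sensed if $\langle\mathbf z_b,u(\rho)\rangle\ge a/4$. Let $T_1=\emptyset$. Let $T_2$ contain $j$ and the owners sensed in segment 1, with the same overflow rule as before.

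With probability $1-o(1)$, no label in $F$ mentions $j$ and all noise projections are $o(a)$. Then $\rho_b$ is heard in both segments, every other heard label is sensed, and every sensed label lies in $F$. The decoder of Section IV-B therefore recovers $j$.

In the remaining time, use the code of [19] with power $P_{\rm t}-2\epsilon$ for jammer power $\Lambda+\epsilon$. Shifting the mean of a standard Gaussian vector by $v$ changes any probability by at most $\|v\|$. It thus suffices to control the error on an $\epsilon$-net of jamming sequences, which has size $e^{O(n\log n)}$. The proof of Lemma 2 applies to this net and replaces the common randomness by the key. Letting $\epsilon\to0$ gives (15). ∎
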